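# Sharp bounds on the number of switchings for second-order linear delay inclusions with polyhedral controls

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper concerns bang-bang controls for second-order linear differential inclusions with constant coefficients, one delay $h$, a polytope of controls and no state constraints. For every fixed system, each position attainable at time $T$ is attained by a bang-bang control with $O(T^{3/2})$ switchings, and with $O(T)$ switchings if the system is retarded. Both exponents are sharp, and the exponent $3/2$ occurs on a nonempty open set of scalar neutral equations. We also find the exact form of Feldbaum's theorem for such inclusions in $\mathbb R^n$. If only the position is delayed, the control is scalar, the undelayed part has real spectrum and $N=\lceil T/h\rceil\ge2$, then $(n-1)N(N+1)+N-1$ switchings suffice, and some systems need that many. A corresponding bound holds for all sufficiently fine discrete approximations.

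**Key words:** Polyhedral, second-order delay differential inclusions, bang-bang principle, number of switchings, neutral systems

## 1. Introduction

Optimality conditions for polyhedral differential inclusions are useful to the extent that they determine the optimal process. When the control ranges over a polytope, the Weierstrass–Pontryagin condition selects vertices, and what remains is to find the times at which the vertex changes. A bound on the number of these times turns the control problem into a finite-dimensional problem of known size. Without delay such bounds are classical. With delay the state space is infinite-dimensional and the spectrum is usually infinite.

In the paper [6], Demir Sağlam and Mahmudov continue the approach of [12, 13] and obtain Euler–Lagrange conditions for second-order polyhedral discrete and differential inclusions with delay. Their application is the system
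$$x''(t)=C_0x(t)+C_1x'(t)+C_2x(t-h)+Du(t),\qquad u(t)\in U,\tag{1.1}$$
for which they arrive at the Weierstrass–Pontryagin condition. Their polyhedral inequalities also describe the neutral version of (1.1). We ask how complicated the resulting controls have to be.

For ordinary linear systems with scalar control and real spectrum, Feldbaum's theorem [7, 15] bounds the number of intervals of constancy of a time-optimal control by the order of the system. The paper [8] proves a bang-bang principle with finitely many switchings, and [18] gives bounds for a class of nonlinear systems. Local upper bounds for linear systems are obtained in [16]. The recent papers [4, 5] study long horizons and prove lower bounds that are linear in $T$. None of these works involves a delay.

The bang-bang principle for retarded systems is treated in the paper [1], and the control of neutral systems in [2]. The method of steps gives finitely many switchings, but the estimate it yields is of order $T^2$. In the paper [14], sign changes of solutions are controlled by a discrete Lyapunov function, which requires a cyclic feedback structure. We do not know of sharp switching bounds for general linear delay systems.

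Our aim is to establish such bounds for systems with constant coefficients and one delay. Let $\nu(T)$ be the least number of switchings with which bang-bang controls reach every position attainable at time $T$, and let $N=\lceil T/h\rceil$. We prove the following.

* For every fixed system and every polytope $U$, we have $\nu(T)=O(T^{3/2})$. For retarded systems $\nu(T)=O(T)$ (Theorem 6.2).
* The order $T^{3/2}$ is attained on a nonempty open set of scalar neutral equations (Theorem 6.4).
* Over all systems (1.1) in $\mathbb R^n$ with scalar control whose undelayed part has real spectrum, the maximum of $\nu(T)$ for $T>h$ is exactly $(n-1)N(N+1)+N-1$ (Theorem 4.1).
* In dimension $12$, at least $N(N+1)$ switchings can be necessary even if $C_0,C_1,C_2$ are arbitrarily small (Theorem 4.2).

State constraints are excluded throughout, since they can force infinitely many switchings even without delay [21].

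The main difficulty lies in the first statement. The characteristic roots of a neutral system may approach a vertical line from the left, so that no finite set of modes dominates. In addition, the estimate must hold for all adjoint arcs at once, despite cancellations among infinitely many modes. We overcome this by recovering the data of a switching function from its restriction to one delay interval, with a controlled loss (Lemma 5.3).

Several of our tools are known. Variation diminution is taken from [10]. The treatment of dominant roots follows the classical expansions [3], and is related to the theorem on small solutions [9]. Counting zeros by doubling inequalities is standard [17], as is the description of regular singular points by lattices [20]. The asymptotic formula in Theorem 6.4 is a variant of Fejér's formula for Laguerre polynomials [19].

The rest of the paper is arranged as follows.

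In Section 2, the problems are stated and the switching functions are introduced.

In Section 3, we bound the number of switchings in the discrete approximation problem, independently of the step.

In Section 4, we pass to the limit and show that the bound obtained is exact.

In Section 5, we estimate the number of zeros of the switching functions of a fixed system on each delay interval.

In Section 6, this estimate is converted into a bang-bang theorem, and its sharpness is proved.

## 2. Basic concepts and statement of the problems

Let $C_0,\dots,C_4$ be real $n\times n$ matrices, $D$ a real $n\times m$ matrix, $U\subset\mathbb R^m$ a nonempty polytope and $h>0$. We consider the problem
$$\text{minimize }\varphi_0(x(T)),$$
$$(P)\qquad x''(t)\in C_0x(t)+C_1x'(t)+C_2x(t-h)+C_3x'(t-h)+C_4x''(t-h)+DU\quad\text{a.e. on }[0,T],\tag{2.1}$$
$$x(t)=\xi(t),\quad t\in[-h,0],\qquad x(T)\in\Omega .$$
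Here $\xi\in W^{2,1}([-h,0])$ and $x\in W^{2,1}([-h,T])$. The function $\varphi_0$ and the set $\Omega$ are arbitrary. A running cost linear in $x$ can be included by adding one coordinate. The system is *retarded* if $C_4=0$, and *neutral* otherwise.

With $y(t)=x(t-h)$, inclusion (2.1) becomes a finite system of linear inequalities
$$A_0\mathbf x(t)+A_1\mathbf x'(t)+A_2\mathbf x(t-h)-B\mathbf x''(t)\le d$$
for $\mathbf x=(x,y)$. Thus it is a polyhedral delay inclusion in the sense of [6].

Let $x_u$ be the trajectory of a measurable control $u$. A control is *bang-bang* if it is piecewise constant with values in the vertices of $U$. Its points of discontinuity are its *switchings*. We define $\nu(T)$ as the least number such that, for every $u:[0,T]\to U$, some bang-bang control $v$ with at most $\nu(T)$ switchings satisfies $x_v(T)=x_u(T)$. By linearity, $\nu(T)$ does not depend on the initial data. Whenever $(P)$ has a solution, it has a bang-bang solution with at most $\nu(T)$ switchings.

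For a function $F$ meromorphic in $\mathbb C$ with finitely many poles, put
$$\mathcal B[F](\tau)=\frac1{2\pi i}\oint e^{s\tau}F(s)\,ds,$$
where the contour encloses all the poles. This is an entire function of $\tau$. It vanishes if $F$ is entire, and on $\tau>0$ it is the inverse Laplace transform of $F$ if $F$ is rational and vanishes at infinity. Moreover,
$$\mathcal B[sF]=\partial_\tau\mathcal B[F],\qquad \mathcal B[F']=-\tau\mathcal B[F],\qquad \mathcal B[e^{ls}F](\tau)=\mathcal B[F](\tau+l).\tag{2.2}$$

Define
$$\Gamma(s,z)=s^2I-sC_1-C_0-z(C_2+sC_3+s^2C_4),\qquad \Gamma(s,z)^{-1}=\sum_{j\ge0}R_j(s)z^j .$$
The matrices $R_j$ are rational and are $O(s^{-2})$ at infinity. The Laplace transform gives
$$x_u(t)=x^0(t)+\int_0^tX(t-\theta)Du(\theta)\,d\theta,\qquad X(t)=\sum_{0\le jh<t}\mathcal B[R_j](t-jh),\tag{2.3}$$
where $x^0$ is the solution with $u=0$. The kernel $X$ is continuous and piecewise analytic, with $X(0)=0$. Hence $x_u'$ has a similar representation with kernel $X'$.

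A function or sequence has at least $L$ *sign changes* if it takes nonzero values of alternating signs at some $L+1$ points, listed in increasing order. Suppose that $U=[-1,1]$, $\varphi_0=\langle c,\cdot\rangle$ and $\Omega=\mathbb R^n$. We call $\phi=\langle c,XD\rangle$ the *switching function* and $\langle c,\Gamma^{-1}D\rangle$ the *transfer function*. By (2.3), every optimal control satisfies
$$\tilde u(t)=-\operatorname{sign}\phi(T-t)\quad\text{for a.e. }t\text{ with }\phi(T-t)\ne0 .\tag{2.4}$$
Therefore $\nu(T)$ is at least the number of sign changes of $\phi$ on $(0,T)$.

In Sections 3 and 4 we assume that
$$C_3=C_4=0,\qquad U=[-1,1],\qquad \chi(s)=\det(s^2I-sC_1-C_0)\ \text{ has only real roots}.\tag{2.5}$$
We write
$$N=\lceil T/h\rceil,\qquad d_j=(2n-2)(j+1),$$
$$L(n,N)=\sum_{j=0}^{N-1}(d_j+1)-1=(n-1)N(N+1)+N-1 .$$

## 3. Switchings in the second-order delay discrete approximation problem

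Let $h/\delta$ be an integer and put $\Delta x(t)=(x(t+\delta)-x(t))/\delta$. If $T/\delta$ is also an integer, the difference scheme of [6] gives the problem
$$\text{minimize }\varphi_0(x(T)),\qquad x(T)\in\Omega,$$
$$(P_\delta)\qquad \Delta^2x(t)=C_0x(t)+C_1\Delta x(t)+C_2x(t-h)+Du(t),\quad |u(t)|\le1,\quad t=0,\delta,\dots,T-2\delta,$$
where $x(t)$ is prescribed for $t\le\delta$.

Consider sequences on $\delta\mathbb Z$ that vanish far to the left. Every nonzero polynomial in $\Delta$ is invertible on this space. Let $z$ act as the delay by $h$, and let $\mathbf 1_0$ be the indicator of $t=0$. As in (2.3),
$$x_u(T)=x^0(T)+\sum_{t=0}^{T-2\delta}\Psi(T-t)u(t),\qquad \Psi=\sum_{j<N}z^jR_j(\Delta)D\,\mathbf 1_0 .\tag{3.1}$$
Here $R_j=(\Gamma(s,0)^{-1}C_2)^j\,\Gamma(s,0)^{-1}$, so each entry of $R_j$ has the form $p/\chi^{j+1}$ with $\deg p\le d_j$.

**Lemma 3.1** *Assume (2.5), and let $1+\delta\mu>0$ for every root $\mu$ of $\chi$. If the $p_j$ are real polynomials with $\deg p_j\le d_j$, then the sequence*
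$$\sum_{j<N}z^jp_j(\Delta)\chi(\Delta)^{-j-1}\mathbf 1_0\tag{3.2}$$
*has at most $L(n,N)$ sign changes.*

**Proof** Let $S(y)$ be the number of blocks of constant sign in $y$ after deletion of the zeros. If $y=(\Delta-\mu)^{-1}f$, then
$$y(t+\delta)=(1+\delta\mu)y(t)+\delta f(t).$$
A new block can begin at $t+\delta$ only if $f(t)$ has the sign of that block. Thus $S(y)\le S(f)$, and $\chi(\Delta)^{-1}$ does not increase $S$.

The sequence (3.2) equals $\chi(\Delta)^{-1}y_0$, where
$$y_N=0,\qquad y_j=p_j(\Delta)\mathbf 1_0+z\chi(\Delta)^{-1}y_{j+1}.$$
The first summand is supported in $[-d_j\delta,0]$. The operator $\chi(\Delta)^{-1}$ moves the beginning of a support to the right by $2n\delta$, while $d_{j+1}-d_j=2n-2$. By backward induction, $y_j$ vanishes for $t<-d_j\delta$. It agrees with the second summand for $t>0$. Hence $S(y_j)\le d_j+1+S(y_{j+1})$, and $S(y_0)\le L(n,N)+1$. □

**Lemma 3.2** *Let $V$ be a finite-dimensional space of bounded piecewise continuous real functions on a compact interval, each with at most $L$ sign changes. Functions equal a.e. are identified. Let $V'$ be a proper subspace. For every measurable $u$ with $|u|\le1$ there is a function $v$ with values $\pm1$ and at most $L$ switchings such that $\int fv=\int fu$ for all $f\in V'$.*

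**Proof** Extend $f\in V$ by zero, and let $f^\varepsilon$ be its convolution with the Gaussian density of variance $\varepsilon$. This function is analytic, and it is nonzero if $f\ne0$. It has at most $L$ sign changes, because Gaussian convolution does not increase their number [10].

Fix $g\in V\setminus V'$. By weak-star compactness, some $v_\varepsilon$ maximizes $\int g^\varepsilon v$ subject to $|v|\le1$ and $\int f^\varepsilon(v-u)=0$ for $f\in V'$. The functional $f\mapsto\int f^\varepsilon v_\varepsilon$ on $V'+\mathbb Rg$ is then a boundary point of the convex set of all such functionals with $|v|\le1$. A supporting hyperplane shows that $v_\varepsilon=\operatorname{sign}f^\varepsilon$ a.e. for some nonzero $f\in V$.

The functions with values $\pm1$ and at most $L$ switchings form a compact subset of $L^1$. Any limit point of $v_\varepsilon$ as $\varepsilon\to0$ has the required properties. □

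**Theorem 3.3** *Assume (2.5), $T\ge h+(2n+2)\delta$, and $1+\delta\mu>0$ for every root $\mu$ of $\chi$. Then every position $x(T)$ attainable in $(P_\delta)$ is attained by a control $u(t)=\delta^{-1}\int_t^{t+\delta}v$, where $v$ takes the values $\pm1$ and has at most $L(n,N)$ switchings.*

**Proof** To each sequence $y$ of the form (3.2), assign the step function equal to $y(T-t)$ on $[t,t+\delta)$, for $t=0,\dots,T-2\delta$. Let $V$ be the space of these functions. Let $V'$ be the subspace generated by the $n$ coordinates of $\Psi$.

The sequences $\Delta^i\chi(\Delta)^{-1}\mathbf 1_0$, $0\le i\le 2n-2$, begin at the distinct points $(2n-i)\delta$. For $n=1$ we also have $z\chi(\Delta)^{-2}\mathbf 1_0$, which begins at $h+4\delta\le T$. Thus $\dim V>n$ in all cases. The assertion follows from (3.1) and Lemmas 3.1 and 3.2. □

## 4. Exact number of switchings for second-order delay differential inclusions

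We first record three elementary facts.

Let $R=O(s^{-2})$ be a real rational function, and write $R(s)=\langle\gamma,(sI-A)^{-1}\beta\rangle$. The sequence $\delta^{-1}R(\Delta)\mathbf 1_0$ equals $\langle\gamma,(I+\delta A)^{t/\delta-1}\beta\rangle$ for $t\ge\delta$ and vanishes for $t\le0$. Consequently
$$\delta^{-1}\big(R(\Delta)\mathbf 1_0\big)(t)=\mathcal B[R](t)+O(\delta)\tag{4.1}$$
uniformly for grid points in a bounded subset of $[0,\infty)$.

Next, let $\pi$ be a real polynomial of degree at most $2q-2$, and write
$$\frac{\pi(s)}{s^{2q-2}}=\gamma+\sum_{i=2}^q\frac{\alpha_i+\beta_is}{s^{2(q-i+1)}}.$$
Then $\pi/s^{2q}$ is the transfer function from $v$ to $y$ of the block
$$x_1''=v,\qquad x_2''=\alpha_2x_1+\beta_2x_1',\qquad x_i''=x_{i-1}+\alpha_ix_1+\beta_ix_1'\quad(3\le i\le q),\qquad y=\gamma x_1+x_q .\tag{4.2}$$
For $q=1$ the block is $x_1''=v$, $y=\gamma x_1$. Its coefficient matrices are strictly lower triangular.

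Finally, for $a>0$ and integers $q>l\ge0$,
$$\mathcal B\Big[\frac{(s-a)^l}{s^q}\Big](\tau)=\frac{e^{a\tau}}{(q-1)!}\,\partial_\tau^l\big(e^{-a\tau}\tau^{q-1}\big).\tag{4.3}$$
By Rolle's theorem this polynomial has exactly $l$ positive zeros, all simple. They are proportional to $1/a$, and the polynomial is positive for small $\tau>0$.

**Theorem 4.1** *Let $T>h$. Under (2.5) we have $\nu(T)\le L(n,N)$. For all $n\ge1$ and $T>h>0$ there are a system satisfying (2.5) and a linear terminal cost, with $\Omega=\mathbb R^n$, whose unique optimal control has exactly $L(n,N)$ switchings.*

**Proof** Let $V$ consist of the functions
$$\sum_{0\le jh<t}\mathcal B[p_j/\chi^{j+1}](t-jh),\qquad t\in[0,T],\quad \deg p_j\le d_j,$$
with real $p_j$. Let $\delta\to0$ with $h/\delta$ an integer. By (4.1) and Lemma 3.1, each element of $V$ has at most $L(n,N)$ sign changes.

The terms with $j=0$ give $2n-1$ functions that are independent on $(0,h)$. The terms with $j=1$ give a nonzero function that vanishes there. Hence the $n$ coordinates of $XD$ span a proper subspace of $V$. The upper bound follows from (2.3) and Lemma 3.2.

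For sharpness, realize $w=(s-a)^{2n-2}/s^{2n}$ by (4.2), put $v(t)=u(t)-\lambda y(t-h)$, and minimize $y(T)$. Here $\chi=s^{2n}$, and the transfer function is $\sum_j(-\lambda z)^jw^{j+1}$. By (4.3), the function $\mathcal B[w^{j+1}]$ has $d_j$ sign changes on $(0,\infty)$. It is positive before the first and after the last, since $d_j$ is even.

Choose $a$ so large that, for all $j<N$, these sign changes lie in $(0,T-(N-1)h)$. For $0<\tau<h$,
$$(-\lambda)^{-j}\phi(jh+\tau)\to\mathcal B[w^{j+1}](\tau)\qquad(\lambda\to+\infty).$$
Thus, for large $\lambda$, the function $\phi$ alternates in sign at $\sum_{j<N}(d_j+1)$ points of $(0,T)$. It also vanishes identically on no delay interval. By (2.4) the optimal control is unique and has at least $L(n,N)$ switchings. The upper bound gives equality. □

This example uses a large coefficient of the delayed term. The next theorem shows that the quadratic order does not depend on this.

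**Theorem 4.2** *Let $h,\varepsilon>0$ and $T=Nh$, where $N$ is a positive integer. There is a system in $\mathbb R^{12}$ satisfying (2.5), with $\|C_0\|,\|C_1\|,\|C_2\|\le\varepsilon$, for which $\nu(T)\ge N(N+1)$.*

**Proof** Let $w=(s+a)^2/s^4$. We shall choose first a large $a>0$ and then a small $\eta>0$.

For small $\eta$, the function $s^4-\eta e^{-hs}(s+a)^2$ has exactly four zeros in $|s|\le1$, and they tend to $0$ with $\eta$. Let $m_\eta$ be the real monic quartic with these zeros. We seek real polynomials $\pi_0,\pi_1$, with $\deg\pi_0\le7$ and $\pi_1$ monic of degree $6$, such that
$$\frac{\pi_0(s)+e^{-hs}\pi_1(s)}{s^{10}m_\eta(s)}\quad\text{is entire}.$$
This is a system of $14$ linear equations in $14$ unknowns, continuous in $\eta$. It is nonsingular at $\eta=0$. Indeed, a function $\pi_0+e^{-hs}\pi_1$ with $\deg\pi_0\le7$ and $\deg\pi_1\le5$ solves a linear differential equation of order $14$, so it has no zero of order $14$ unless it vanishes identically. Hence $\pi_0,\pi_1$ exist for small $\eta$ and converge as $\eta\to0$. The limit $\pi_1^0$ of $\pi_1$ does not depend on $a$.

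Consider the transfer function
$$G(s,z)=\frac{\pi_0+z\pi_1}{s^{10}}\cdot\frac{w}{1-\eta zw}=\sum_{j\ge0}r_j(s)z^j .$$
Its coefficients for $j\ge1$ are
$$r_j=\eta^{j-1}w^j(\pi_1+\eta w\pi_0)s^{-10}.$$
By construction, $G(s,e^{-hs})$ is holomorphic in $|s|\le1$. We multiply it by $e^{st}$ and integrate the series over $|s|=1$, where it converges uniformly for small $\eta$. This gives $\sum_{j\ge0}\mathcal B[r_j](t-jh)=0$ for every $t$. Therefore, for $1\le k\le N$ and $0<\tau<h$, the switching function satisfies
$$\eta^{1-k}\phi(kh-\tau)=-\eta^{1-k}\sum_{j\ge k}\mathcal B[r_j]\big((k-j)h-\tau\big)\longrightarrow-\mathcal B[\pi_1^0w^ks^{-10}](-\tau)\qquad(\eta\to0).$$

After the substitution $s\mapsto-as$, the limit is a nonzero constant times
$$\mathcal B\big[a^{-6}\pi_1^0(-as)(s-1)^{2k}s^{-4k-10}\big](a\tau).$$
As $a\to\infty$, the function in brackets tends to $(s-1)^{2k}s^{-4k-4}$. By (4.3), we can fix $a$ so that the last display has at least $2k$ sign changes in $(0,h)$ for each $k\le N$. Then $\phi$ has at least $N(N+1)$ sign changes for all small $\eta$.

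It remains to realize $G$. Use the block (4.2) for $w$, with input $u(t)+\eta y(t-h)$. Feed its output $y$ into blocks for $\pi_0/s^{10}$ and $1/s^2$. Feed the delayed output of the latter into a block for $\pi_1/s^8$. The cost is the sum of the outputs of the blocks containing $\pi_0$ and $\pi_1$. This uses $2+5+1+4=12$ coordinates.

Apart from entries of $C_2$ of order $\eta$, all three matrices are strictly lower triangular, and they remain bounded as $\eta\to0$. A fixed rescaling $x_i\mapsto\beta^ix_i$ with small $\beta>0$ makes the triangular parts smaller than $\varepsilon/2$ in norm. A sufficiently small $\eta$ completes the construction. □

In particular, for $T=1$ and $h=1/N$, the worst case in this class is of order $h^{-2}$. Thus Feldbaum's theorem is not uniform with respect to small delays, even for bounded coefficients.

## 5. Zeros of the switching functions of a fixed delay system

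We now fix an arbitrary system (2.1) and rescale time so that $h=1$. The letter $K$ denotes positive constants that may change from line to line and do not depend on the integer $k$ or on the function $G$. We put $\|f\|_r=\max_{|\tau|\le r}|f(\tau)|$. Every finite-dimensional space below carries a fixed norm $\|\cdot\|$.

For a rational function $G(s,z)=\sum_{j\ge0}r_j(s)z^j$, put
$$\widehat G(s)=G(s,e^{-s}),\qquad \sigma G=(G-r_0)/z,$$
$$\Phi_kG=\mathcal B\Big[\sum_{j<k}r_j(s)e^{(k-j)s}\Big]=\mathcal B\big[e^{ks}\widehat G-\widehat{\sigma^kG}\big],\qquad k\ge1.\tag{5.1}$$
For a polynomial $p(s)$ we have $\Phi_k(pG)=p(\partial_\tau)\Phi_kG$. By (2.3),
$$X(k+\tau)=\Phi_k(\Gamma^{-1})(\tau),\qquad X'(k+\tau)=\Phi_k(s\Gamma^{-1})(\tau),\qquad -1<\tau<0.\tag{5.2}$$

Let $Q_\alpha$ be the distinct irreducible factors of $\det\Gamma$ in $\mathbb C[s,z]$ that depend on both variables, and let $m_\alpha$ be their multiplicities. The leading coefficient of $\det\Gamma$ with respect to $s$ is $\det(I-zC_4)$. The leading coefficient $q_\alpha(z)$ of $Q_\alpha$ divides it, so $q_\alpha(0)\ne0$. Write
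$$Q_\alpha(s,z)=Q_\alpha(s,0)\prod_{i\in I_\alpha}(1-w_i(s)z).$$
The $w_i$ are pairwise distinct nonconstant algebraic functions, which we regard as convergent Puiseux series at infinity. They generate a finite extension $\mathbb F$ of $\mathbb C(s)$. They have finite limits $\zeta_i$ at infinity, and
$$q_\alpha(z)=q_\alpha(0)\prod_{i\in I_\alpha}(1-\zeta_iz).$$
Put $\rho_\alpha=\max_{i\in I_\alpha}|\zeta_i|$.

We call $Q_\alpha$ *critical* if $\widehat Q_\alpha$ has only finitely many zeros with $|e^s|>\rho_\alpha$. The function $\widehat Q_\alpha$ contains at least two different exponentials, so by Hadamard's factorization theorem it has infinitely many zeros. Thus a critical factor has $\rho_\alpha>0$. In particular, there are no critical factors if $C_4$ is nilpotent.

In the next three lemmas, $W_\alpha$ is any finite-dimensional complex space of fractions
$$P/Q_\alpha^{m_\alpha},\qquad P\in\mathbb C[s,z],\quad \deg_zP<\deg_zQ_\alpha^{m_\alpha},\tag{5.3}$$
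and $W=\bigoplus_\alpha W_\alpha$. The components of $G\in W$ are denoted by $G_\alpha$.

Over $\mathbb F$ we have the partial fraction expansion $G=\sum_iG^{[i]}$, where $G^{[i]}$ is the principal part at $z=1/w_i$. Since $Q_\alpha$ is irreducible, $G_\alpha\ne0$ implies $G^{[i]}\ne0$ for every $i\in I_\alpha$. The identity $\sigma(1-wz)^{-j}=w\sum_{l=1}^j(1-wz)^{-l}$ gives
$$\sigma^kG^{[i]}=w_i^k\sum_{j=1}^{m_\alpha}c_{ij}(k)(1-w_iz)^{-j},\qquad i\in I_\alpha.\tag{5.4}$$
Here $c_{ij}(k)\in\mathbb F$ is linear in $G$ and polynomial in $k$. If $G^{[i]}\neq0$, then for every $k$ some $c_{ij}(k)$ is nonzero, because the coefficient of the highest pole does not depend on $k$.

It follows from (5.4) that, for $G\in W_\alpha$ and large $|s|$, the coefficients of $Q_\alpha^{m_\alpha}\sigma^kG$, as a polynomial in $z$, are bounded by
$$K(k|s|)^K\max_{i\in I_\alpha}|w_i(s)|^k\,\|G\|.\tag{5.5}$$
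If $\omega$ is large and $\widehat Q_\alpha$ has no zeros on $|s|=\omega$, then (5.1) reads
$$\Phi_kG(\tau)=\frac1{2\pi i}\oint_{|s|=\omega}e^{s(k+\tau)}\widehat G\,ds-\frac1{2\pi i}\oint_{|s|=\omega}e^{s\tau}\,\widehat{\sigma^kG}\,ds .\tag{5.6}$$

**Lemma 5.1** *Let $Q_\alpha$ be noncritical. There are $\theta\in(0,1)$ and a finite-dimensional space $E_\alpha$ of exponential polynomials, whose exponents are poles of functions $\widehat G$ with $G\in W_\alpha$, with the following property. For all $G\in W_\alpha$ and $k\ge1$, some $\psi\in E_\alpha$ satisfies*
$$\|\Phi_kG-\psi\|_r\le K_r\theta^k\|\psi\|\qquad\text{for every }r>0 .$$

**Proof** A nonzero $G\in W_\alpha$ can be written as $P/Q_\alpha^j$ with $j\ge1$ and $P$ coprime to $Q_\alpha$. These two polynomials have finitely many common zeros in $\mathbb C^2$. Hence $\widehat G$ has a pole with $|e^s|>\rho_\alpha$. Since $W_\alpha$ is finite-dimensional, there is a finite set $S$ of such points that contains a pole of every nonzero $\widehat G$.

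Choose $\rho_\alpha<\rho'<\rho''\le\min_{s\in S}|e^s|$. Fix a circle in (5.6) that encloses $S$ and on which $|w_i|\le\rho'$ for $i\in I_\alpha$. By (5.5), the second integral in (5.6) is at most $K_rk^K(\rho')^k\|G\|$ for $|\tau|\le r$.

The first integral is $\psi(\tau)=\psi_G(k+\tau)$, where $\psi_G(t)$ is the sum of the residues of $e^{st}\widehat G$ inside the circle. These sums lie in a fixed translation-invariant space $E_\alpha$ of the stated kind. The part of $\psi_G$ with exponents in $S$ depends linearly and injectively on $G$. On this part, translation by $-k$ has norm at most $Kk^K(\rho'')^{-k}$. Thus $(\rho'')^k\|G\|\le Kk^K\|\psi\|$, and any $\theta\in(\rho'/\rho'',1)$ will do. □

**Lemma 5.2** *Let $Q_\alpha$ be critical, and suppose that no $\widehat G$ with $G\in W_\alpha$ has a pole in $|e^s|>\rho_\alpha$. Then, for every $r>0$,*
$$\|\Phi_kG\|_r\le e^{K_r\sqrt k}\rho_\alpha^k\|G\|,\qquad G\in W_\alpha,\quad k\ge1 .$$

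**Proof** Put $\rho=\rho_\alpha$ and $\gamma=\log\rho$. We first show that
$$|w_i(s)|\le\rho(1+K/|s|),\qquad i\in I_\alpha,\quad |s|\text{ large}.\tag{5.7}$$
This is clear if $|\zeta_i|<\rho$. Otherwise write $w_i=\zeta_ie^{\ell(s)}$, where $\ell(s)=as^{-\mu}(1+o(1))$, $a\ne0$ and $\mu>0$. We must exclude $\mu<1$.

If $\mu<1$, some angle $\vartheta\in\pi/2+\pi\mathbb Z$ satisfies $\cos(\arg a-\mu\vartheta)>0$, because the successive arguments differ by less than $\pi$. On the universal cover of a neighbourhood of infinity, there is a sequence of points $s_*\to\infty$ with $e^{s_*}=\zeta_i$ and $\arg s_*\to\vartheta$. By Rouché's theorem, the equation $s=s_*+\ell(s)$ has a solution within distance $1$ of each large $s_*$. This solution satisfies $e^s=w_i(s)$ and $\operatorname{Re}\ell(s)>0$. We obtain infinitely many zeros of $\widehat Q_\alpha$ with $|e^s|>\rho$, a contradiction. This proves (5.7).

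It suffices to consider large $k$. The minimum modulus theorem [11, Chapter I] implies that a nonzero entire function of exponential type has modulus at least $e^{-KR}$ on some circle $|s|=\omega\in[R,2R]$, for every large $R$. Thus we can choose $\omega\in[\sqrt k,2\sqrt k]$ so that
$$|\widehat Q_\alpha(s)|\ge e^{-K\sqrt k}\tag{5.8}$$
on $|s|=\omega$. By (5.5), (5.7) and (5.8), the second integral in (5.6) satisfies the required estimate.

In the first integral, replace the arc to the right of the line $\operatorname{Re}s=\gamma+k^{-1/2}$ by its chord. No poles are crossed. On the new contour $|e^{ks}|\le\rho^ke^{\sqrt k}$, and the numerator of $\widehat G$ is at most $e^{K\sqrt k}\|G\|$ in modulus. It remains to prove (5.8) on the chord.

Let $p$ be the monic polynomial whose zeros, with multiplicities, are those of $\widehat Q_\alpha$ in $\operatorname{Re}s>\gamma$. The function
$$F(s)=\frac{\widehat Q_\alpha(s)}{p(s)}(s-\gamma+1)^{\deg p-\deg_sQ_\alpha}$$
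is holomorphic, bounded and zero-free in this half-plane. It tends to $q_\alpha(0)\ne0$ uniformly as $\operatorname{Re}s\to+\infty$. Hence the nonnegative harmonic function $\log(\sup|F|/|F|)$ is bounded on some vertical line. By Harnack's inequality it is at most $K\sqrt k$ on $\operatorname{Re}s=\gamma+k^{-1/2}$. For large $k$ this line stays a fixed distance away from the zeros of $p$, and (5.8) follows on the chord. □

The following lower bound is the main step. It shows that the contributions of different roots cannot cancel too strongly on any single delay interval.

**Lemma 5.3** *There are $r_0$ and $K$ such that, for all sufficiently large $k$ and all $G\in W$,*
$$\max_\alpha\rho_\alpha^k\|G_\alpha\|\le k^K\|\Phi_kG\|_{r_0}.$$

**Proof** Put $Q=\prod_\alpha Q_\alpha^{m_\alpha}$, $d=\deg_zQ$ and $r_0=2d+1$. Write
$$P_k=Q\,\sigma^kG=\sum_{l=0}^{d-1}P_{kl}(s)z^l ,$$
where the $P_{kl}$ are rational. The product of $\widehat Q$ with the last bracket in (5.1) is an entire function minus $\widehat P_k$. By (2.2) and Cauchy's estimates,
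$$\|\mathcal B[\widehat P_k]\|_d\le K\|\Phi_kG\|_{r_0}.\tag{5.9}$$
We shall separate the terms $P_{kl}(s)e^{-ls}$ of $\widehat P_k$, and then recover $G$ from finitely many Laurent coefficients.

*Step 1: a common differential equation.* Let $\kappa$ be an indeterminate and $\partial=d/ds$. Let $\mathcal O\subset\mathbb C(\kappa)(s)$ be the ring of fractions of degree at most $0$ in $s$. It is a principal ideal domain. We claim that there is an operator
$$A=\partial^a+\sum_{j<a}a_j(s,\kappa)\partial^j,\qquad a\ge1,\quad a_j\in s^{-1}\mathcal O,\tag{5.10}$$
which, for $\kappa=k$ large, annihilates $P_{kl}$ for all $l$ and all $G\in W$.

The elements of $\mathbb F$ without poles above $s=\infty$ form a ring, which is a free module of rank $[\mathbb F:\mathbb C(s)]$ over the rational functions bounded at infinity. Puiseux expansions show that this ring is stable under $s\partial$ and contains every $sw_i'/w_i$. Take a basis $\beta_j$ of the module, and let $Y_k$ be the column of all products $\beta_jw_i^k$. Then
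$$sY_k'=(M_0+kM_1)Y_k,$$
where $M_0,M_1$ are rational matrices bounded at infinity.

Form the column of all $P_{kl}$, with $G$ running through a basis of $W$. By (5.4) it equals $Z(s,k)Y_k$, where $Z$ is a matrix over $\mathbb C(s)[\kappa]$. Applying $s\partial$ replaces $Z$ by
$$\Theta Z=s\,\partial Z+Z(M_0+\kappa M_1).$$
All the matrices $\Theta^jZ$ have entries in $s^q\mathcal O$ for one fixed $q$. They therefore generate a finitely generated $\mathcal O$-module, and $\Theta^aZ=\sum_{j<a}c_j\Theta^jZ$ for some $a\ge1$ and $c_j\in\mathcal O$. The operator
$$A=s^{-a}\Big((s\partial)^a-\sum_{j<a}c_j(s\partial)^j\Big)$$
has the claimed properties.

*Step 2: separation of the shifts.* Let $A_l$ be obtained from (5.10) by replacing $\partial$ with $\partial+l$. It annihilates $P_{kl}e^{-ls}$. To an operator of order less than $ad$ with coefficients in $\mathbb C(\kappa,s)$, assign its remainders modulo left multiples of $A_0,\dots,A_{d-1}$. This is a linear map between two spaces of dimension $ad$ over $\mathbb C(\kappa,s)$.

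In the bases formed by the powers of $\partial$, its matrix has entries in $\mathcal O$. The coefficients $a_j$ and all derivatives of elements of $\mathcal O$ lie in $s^{-1}\mathcal O$. Modulo this ideal, the matrix is therefore that of taking remainders of an ordinary polynomial in $\lambda$ modulo $(\lambda+l)^a$, $0\le l<d$. By the Chinese remainder theorem it is invertible.

Thus for each $l$ some operator has remainder $1$ modulo $A_l$ and remainder $0$ modulo the others. Clearing denominators, we obtain a nonzero polynomial $b(s,\kappa)$ and operators $L_l$ with coefficients in $\mathbb C[s,\kappa]$ such that, for $\kappa=k$ large,
$$L_l\widehat P_k=b(s,k)P_{kl}(s)e^{-ls}.$$
By (2.2), the transform $\mathcal B$ turns $L_l$ into a differential operator in $\tau$ of fixed order, with coefficients polynomial in $\tau$ and $k$. Take the $q$th derivative at $\tau=l$ and use (5.9). For each fixed integer $q\ge0$ we get
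$$\Big|\oint s^qb(s,k)P_{kl}(s)\,ds\Big|\le K_qk^K\|\Phi_kG\|_{r_0}.\tag{5.11}$$

*Step 3: injectivity.* For each nonzero value $\zeta$ among the $\zeta_i$, let $W^\zeta$ be the sum of those $W_\alpha$ for which $\zeta_i=\zeta$ for some $i\in I_\alpha$. If there is no such value, the lemma is trivial. For $H=(H^\zeta)\in\prod_\zeta W^\zeta$, put
$$S_kH=Q\sum_{\zeta_i\ne0}\zeta_i^{-k}\sigma^k(H^{\zeta_i})^{[i]}=\sum_{l=0}^{d-1}(S_kH)_l\,z^l .$$
Continuation around infinity permutes the branches with a given limit. Hence each $(S_kH)_l$ is a Laurent series in $1/s$. Since $w_i/\zeta_i\to1$, formula (5.4) and the binomial series show that its exponents are bounded above independently of $k$, and that each of its coefficients is polynomial in $k$. Thus the linear forms
$$\lambda_{ql}(k)H=\oint s^qb(s,k)(S_kH)_l\,ds,\qquad q\ge0,\quad 0\le l<d,$$
taken over a large circle, depend polynomially on $k$.

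We claim that for large $k$ these forms vanish simultaneously only at $H=0$. If they all vanish, each $b(s,k)(S_kH)_l$ is a polynomial in $s$ of bounded degree. The partial fraction coefficients of $S_kH/Q$ are fixed $\mathbb F$-linear combinations of the $(S_kH)_l$. Their degrees, as meromorphic functions on the compact Riemann surface of $\mathbb F$, are therefore bounded independently of $k$ and $H$.

If $H\ne0$, then by (5.4) one of these coefficients is $(w_i/\zeta_i)^kc$, where $c\ne0$ lies in a fixed finite-dimensional complex subspace of $\mathbb F$. Such functions $c$ also have bounded degree. It follows that the degree of $w_i^k$ is at most a fixed constant. This is false for large $k$, since $w_i$ is nonconstant. The claim is proved.

We may therefore select a fixed finite set of the forms whose determinant is a nonzero polynomial in $k$. By Cramer's rule, for all large $k$,
$$\|H\|\le k^K\max_{(q,l)\text{ selected}}|\lambda_{ql}(k)H|.\tag{5.12}$$

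*Step 4: conclusion.* Let $H^\zeta$ be $\zeta^k$ times the projection of $G$ onto $W^\zeta$. Then
$$P_k-S_kH=Q\sum_{\zeta_i=0}\sigma^kG^{[i]}.$$
The coefficients on the right are $O(|s|^{K-ck})$ as $s\to\infty$, with a fixed $c>0$. For large $k$ they contribute nothing to the selected integrals. Now (5.11) and (5.12) prove the lemma. □

**Theorem 5.4** *There is a constant $K$, depending only on the system, with the following property. For all $c,c',e\in\mathbb R^n$ and $k\ge1$, the entire function that agrees on $(k-1,k)$ with*
$$\langle c,X(t)e\rangle+\langle c',X'(t)e\rangle$$
*either vanishes identically or has at most $K\sqrt k$ zeros in $[k-1,k]$, counted with multiplicity. If $\det\Gamma$ has no critical factor, then $K\sqrt k$ can be replaced by $K$.*

**Proof** By (5.2), we must count the zeros in $[-1,0]$ of $\Phi_kG^*$, where $G^*$ lies in the real span of the entries of $\Gamma^{-1}$ and $s\Gamma^{-1}$.

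Expand $G^*$ into partial fractions in $z$ over $\mathbb C(s)$. There is a nonzero real polynomial $p(s)$, independent of $G^*$, such that
$$pG^*=G^\circ+\sum_\alpha G_\alpha,$$
where $G^\circ$ has a denominator depending only on $z$, and each $G_\alpha$ lies in a fixed space $W_\alpha$ of the form (5.3). The Taylor coefficients of $G^\circ$ in $z$ are polynomials in $s$, so $\Phi_kG^\circ=0$. With $G=\sum_\alpha G_\alpha$ we obtain
$$p(\partial_\tau)\Phi_kG^*=\Phi_kG=:f .$$

By adding finitely many factors to $p$, we arrange two further properties. First, the hypothesis of Lemma 5.2 holds for every critical factor. Second, no $\widehat G_\alpha$ has a pole at any of the finitely many common zeros of $\widehat Q_\alpha$ and $\widehat Q_\beta$, $\beta\ne\alpha$.

On sufficiently short intervals, $p(\partial_\tau)$ is a product of real first-order operators with analytic coefficients. By Rolle's theorem, a nonzero $\Phi_kG^*$ has at most $K$ zeros in $[-1,0]$ if $f\equiv0$, and at most $K(1+Z)$ zeros if $f$ has $Z$ zeros there. It suffices to count the zeros of $f\not\equiv0$.

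By the second property, the spaces $E_\alpha$ of Lemma 5.1 have disjoint sets of exponents. Let $E$ be their direct sum, and let $G^{\rm cr}$ be the sum of the critical components of $G$. Then
$$f=\psi+g+\Phi_kG^{\rm cr},\qquad \psi\in E,\qquad \|g\|_r\le K_r\theta^k\|\psi\|,\tag{5.13}$$
with a fixed $\theta<1$. Let $M$ be the maximum of $\rho_\alpha^k\|G_\alpha\|$ over the critical factors, or $0$ if there are none.

Choose a nonzero polynomial $p_E$ such that $p_E(\partial_\tau)E=0$. Then
$$\Phi_k(p_EG^{\rm cr})=p_E(\partial_\tau)(f-g).$$
Apply Lemma 5.3 to the spaces $p_EW_\alpha$, and put $r=r_0+1$. For large $k$ we obtain
$$M\le k^K\big(\|f\|_r+\theta^k\|\psi\|\big).$$
On the other hand, (5.13) and Lemma 5.2 give
$$\|\psi\|\le K\big(\|f\|_r+\theta^k\|\psi\|\big)+e^{K\sqrt k}M .$$
Since $\theta^kk^Ke^{K\sqrt k}\to0$, these inequalities imply $\|\psi\|+M\le e^{K\sqrt k}\|f\|_r$ for large $k$. Using (5.13) and Lemma 5.2 on a larger disc, we conclude that
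$$\|f\|_{5r}\le e^{K\sqrt k}\|f\|_r .\tag{5.14}$$
For the finitely many remaining $k$, this follows from the equivalence of norms on $\Phi_kW$. If there are no critical factors, (5.13) gives $\|f\|_{5r}\le K\|f\|_r$ directly.

Let $|\tau_0|\le r$ and $|f(\tau_0)|=\|f\|_r$. By Jensen's formula on $|\tau-\tau_0|\le4r$, the number of zeros in $|\tau-\tau_0|\le2r$ is at most $\log_2(\|f\|_{5r}/\|f\|_r)$. This disc contains $[-1,0]$, and the theorem follows. □

## 6. Growth of the number of switchings for second-order polyhedral delay differential inclusions

The passage from zeros to switchings uses the classical induction over faces, as in the theory of [8, 18]. We treat together all intervals belonging to the same face, which keeps the bound linear in the number of zeros.

**Lemma 6.1** *For every polytope $U$ there is a constant $c(U)$ with the following property. Let $Z\ge1$, and let $M(t)$ be a real analytic matrix function on a compact interval $I$ such that each function $\langle p,M(t)e\rangle$ either vanishes identically or has at most $Z$ zeros. For all measurable $S\subset I$ and $u:S\to U$, there is a bang-bang control $v$ on $I$ with at most $c(U)Z$ switchings such that $\int_SMv=\int_SMu$.*

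**Proof** We use induction on $\dim U$. The case of a point is trivial. We may assume that $I=[0,1]$ and that $0$ is a vertex of $U$. The sets
$$\mathcal R(t)=\Big\{\int_{S\cap[0,t]}Mv:\ v\text{ measurable with values in }U\Big\}$$
are compact and convex. They increase with $t$ and are continuous in the Hausdorff metric.

Put $y=\int_SMu$. If $y=0$, take $v=0$. Otherwise let $t_*>0$ be the least time with $y\in\mathcal R(t_*)$. Separate $y$ from $\mathcal R(t)$ within the linear span of $\mathcal R(t_*)$, and let $t\uparrow t_*$. We obtain a unit vector $p$ in that span such that $y$ maximizes $\langle p,\cdot\rangle$ on $\mathcal R(t_*)$.

A control $\bar u$ that produces $y$ on $S\cap[0,t_*]$ must take its values, a.e., in the face $U(t)$ on which $\langle p,M(t)\,\cdot\rangle$ is maximal. Consider the functions $\langle p,M(t)(e-e')\rangle$, where $e,e'$ are vertices. They do not all vanish identically, since $p$ is not orthogonal to $\mathcal R(t_*)$. If $U$ has $q$ vertices, the zeros of the nonzero functions divide $[0,t_*]$ into at most $1+\binom q2Z$ intervals. On the interior of each, $U(t)$ is a fixed proper face.

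For each proper face $F$, apply the induction hypothesis to $\bar u$ on the part of $S$ covered by the intervals with face $F$. Use the resulting control on those intervals, and put $v=0$ after $t_*$. This proves the assertion with $c(U)=1+\binom q2+\sum_Fc(F)$. □

**Theorem 6.2** *Fix a system (2.1), including the delay $h$ and the polytope $U$. There is a constant $K$ such that, for every $T>0$ and every measurable $u:[0,T]\to U$, some bang-bang control $v$ satisfies*
$$x_v(T)=x_u(T),\qquad x_v'(T)=x_u'(T),$$
*and has at most $K\sqrt k$ switchings in $[T-kh,\,T-(k-1)h]$ for each $k\ge1$. In particular,*
$$\nu(T)=O(T^{3/2}),\qquad T\to\infty .$$
*If $\det\Gamma$ has no critical factor, then $K\sqrt k$ can be replaced by $K$, and $\nu(T)=O(T)$. This applies whenever $C_4$ is nilpotent, and thus to every retarded system.*

**Proof** By (2.3), the contribution of $u$ to $(x(T),x'(T))$ is $\int_0^TM(t)u(t)\,dt$, where
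$$M(t)=\begin{pmatrix}X(T-t)D\\ X'(T-t)D\end{pmatrix}.$$
On the intersection of $[0,T]$ with the $k$th interval, Theorem 5.4 verifies the hypothesis of Lemma 6.1 with $Z=K\sqrt k$. If there are no critical factors, it does so with $Z=K$. Apply the lemma on each interval and join the controls. Each junction adds at most one switching. Summation over $k\le\lceil T/h\rceil$ gives the bounds on $\nu(T)$. □

The theorem requires no controllability or normality assumption. The linear bound is sharp already for $x''=-x+u$. By Theorem 4.2, its constant cannot in general be chosen uniformly on bounded sets of coefficients.

Since Theorem 5.4 counts multiplicities, it also gives a rate for the passage from $(P_\delta)$ to $(P)$.

**Corollary 6.3** *Fix a system with $C_3=C_4=0$ and $U=[-1,1]$. There is a positive integer $q$, independent of $T$ and $c$, with the following property. Let $\varphi_0=\langle c,\cdot\rangle$ and $\Omega=\mathbb R^n$, and suppose that $\phi$ vanishes identically on no subinterval of $[0,T]$. As $\delta\to0$ with $h/\delta$ and $T/\delta$ integers, the optimal controls $u_\delta$ of $(P_\delta)$, viewed as step functions, satisfy*
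$$\|u_\delta-\tilde u\|_{L^1(0,T-\delta)}=O(\delta^{1/q}).$$
*The implied constant may depend on $T$ and $c$.*

**Proof** Formulas (3.1) and (4.1) do not require the roots of $\chi$ to be real. Together with (2.4), they show that $u_\delta(t)=\tilde u(t)$ a.e. outside the set where $|\phi(T-t)|\le K_{T,c}\,\delta$. By Theorem 5.4, all zeros of the analytic pieces of $\phi$ have multiplicity at most a fixed $q$. Hence this set has measure $O(\delta^{1/q})$. □

It remains to show that the exponent $3/2$ cannot be lowered.

**Theorem 6.4** *Let $h>0$, and consider the scalar equation*
$$x''(t)+a_1x'(t)+a_0x(t)=x''(t-h)+b_1x'(t-h)+b_0x(t-h)+u(t),\qquad |u|\le1,$$
*where*
$$a_1>0,\qquad a_0>|b_0|,\qquad a_1^2-2a_0>b_1^2-2b_0 .\tag{6.1}$$
*There is $c>0$ such that, for large $T$, every bang-bang control minimizing $x(T)$ has at least $cT^{3/2}$ switchings. Moreover, for $n=1$, $D=1$ and $U=[-1,1]$, the number $\nu(T)$ is of exact order $T^{3/2}$ on a nonempty open set of coefficients $(C_0,\dots,C_4)\in\mathbb R^5$.*

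**Proof** Put $\chi=s^2+a_1s+a_0$, $p=s^2+b_1s+b_0$, $w=p/\chi$ and $g_j=\mathcal B[w^j/\chi]$. By (2.3),
$$X(kh+\tau)=\sum_{l=0}^kg_{k-l}(\tau+lh),\qquad 0<\tau\le h.\tag{6.2}$$

We first estimate $g_j$ in the mean. For real $\omega$,
$$|\chi(i\omega)|^2-|p(i\omega)|^2=a_0^2-b_0^2+(a_1^2-2a_0-b_1^2+2b_0)\omega^2 .$$
Conditions (6.1) remain true for $\chi(s-\varepsilon)$ and $p(s-\varepsilon)$ if $\varepsilon>0$ is small. Hence the roots of $\chi$ lie to the left of the line $s=-\varepsilon+i\omega$. On this line $|w|^2\le e^{-c/(1+\omega^2)}$ and $|\chi|\ge c(1+\omega^2)$ for some $c>0$. By Plancherel's theorem,
$$\int_0^\infty e^{2\varepsilon\tau}g_j(\tau)^2\,d\tau\le K\int_{\mathbb R}\frac{e^{-cj/(1+\omega^2)}}{(1+\omega^2)^2}\,d\omega\le K(j+1)^{-3/2}.\tag{6.3}$$

Next we find the asymptotics of $g_j$. At infinity,
$$\log w=-a/s+b/s^2+O(s^{-3}),$$
where $b$ is real and $a=a_1-b_1$. By (6.1) we have $a_1^2>b_1^2$, so $a>0$. Integration over the circle $s=\sqrt{aj/\tau}\,e^{i\vartheta}$ gives
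$$g_j(\tau)=\frac1{2\pi}\sqrt{\frac{\tau}{aj}}\int_{-\pi}^{\pi}e^{2i\sqrt{aj\tau}\sin\vartheta}\,e^{-i\vartheta}\exp\Big(\frac{b\tau}{a}e^{-2i\vartheta}\Big)d\vartheta+O(j^{-1}).$$
The stationary points are $\vartheta=\pm\pi/2$. The method of stationary phase yields, uniformly on compact subsets of $(0,\infty)$,
$$j^{3/4}g_j(\tau)=\mathcal A(\tau)\cos\Big(2\sqrt{aj\tau}-\frac{3\pi}4\Big)+o(1),\qquad \mathcal A(\tau)=\frac{\tau^{1/4}e^{-b\tau/a}}{\pi^{1/2}a^{3/4}}>0.\tag{6.4}$$

Let $I=[h/2,h]$, $f_k(\tau)=k^{3/4}X(kh+\tau)$ and $\eta=\frac18\int_I\mathcal A$. By (6.3) and the inequality $k\le(l+1)(k-l+1)$, the $l$th term of (6.2) contributes at most $K(l+1)^{3/4}e^{-\varepsilon lh}$ to the $L^1(I)$ norm of $f_k$. By (6.4), we can therefore fix $l_0$ so that
$$f_k(\tau)=\sum_{l=0}^{l_0}\mathcal A(\tau+lh)\cos\Big(2\sqrt{ak(\tau+lh)}-\frac{3\pi}4\Big)+e_k(\tau),\qquad \limsup_{k\to\infty}\|e_k\|_{L^1(I)}\le\eta.\tag{6.5}$$

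Multiply (6.5) by $\cos(2\sqrt{ak\tau}-3\pi/4)$ and integrate over $I$. The term with $l=0$ tends to $4\eta$. The other cosine terms tend to $0$, since the functions $\sqrt{\tau+lh}\pm\sqrt\tau$ have no stationary points for $l\ge1$. Thus
$$\liminf_{k\to\infty}\int_I|f_k|\ge3\eta .$$

On the other hand, the integral of the sum in (6.5) over any subinterval of $I$ is $O(k^{-1/2})$, uniformly in the subinterval. If $f_k$ has $Z_k$ sign changes in $I$, splitting $I$ at these points gives
$$\int_I|f_k|\le K(Z_k+1)k^{-1/2}+\|e_k\|_{L^1(I)}.$$
Hence $Z_k\ge c\sqrt k$ for large $k$. Summing over $k$ and using (2.4), we obtain the first assertion.

Finally, replace $\Gamma=\chi(s)-zp(s)$ by $\chi(s-\gamma)-ze^{\gamma h}p(s-\gamma)$, with $\gamma\in\mathbb R$. This multiplies $X(t)$ by $e^{\gamma t}$ and preserves its sign changes. The resulting map $(\gamma,a_0,a_1,b_0,b_1)\mapsto(C_0,\dots,C_4)$ is a homeomorphism of $\mathbb R^5$ onto $\{C_4>0\}$. It takes the nonempty open set defined by (6.1) to an open set on which the lower bound holds. Theorem 6.2 gives the matching upper bound. □

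**Example 6.5** *Consider the problem*
$$\text{minimize }x(T),\qquad x''(t)+2x'(t)+x(t)\in x''(t-h)+[-1,1].$$
*It satisfies (6.1). For every $h>0$, the least number of switchings of an optimal bang-bang control is therefore of exact order $T^{3/2}$. If the term $x''(t-h)$ is replaced by any fixed linear combination of $x(t-h)$ and $x'(t-h)$, then $O(T)$ switchings suffice by Theorem 6.2. If it is deleted, then $X(t)=te^{-t}$ and the optimal control is constant.*
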